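\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PT}{\textnormal{P}}
\newcommand{\NP}{\textnormal{NP}}
\newcommand{\coNP}{\textnormal{co-NP}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^{\mathrm P}}}
\newcommand{\Pit}{\ensuremath{\Pi_2^{\mathrm P}}}
\newcommand{\Dt}{\ensuremath{\mathrm D_2^{\mathrm P}}}
\newcommand{\OO}{\ensuremath{\mathcal O}}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\mathcal C}
\newcommand{\CO}{\mathcal C^{\mathcal O}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\NF}{\mathsf F}
\newcommand{\NFg}{\mathsf F_{\mathrm g}}
\newcommand{\NKU}{\mathsf K_U}
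\newcommand{\NKG}{\mathsf K_G}
\newcommand{\NI}{\mathsf I}
\newcommand{\IsOptl}{\textnormal{\textsc{Is-Majority-Optimal}}}
\newcommand{\ExOptl}{\textnormal{\textsc{Exists-Majority-Optimal}}}
\newcommand{\IsOptm}{\textnormal{\textsc{Is-Majority-Optimum}}}
\newcommand{\ExOptm}{\textnormal{\textsc{Exists-Majority-Optimum}}}
\newcommand{\IsPar}{\textnormal{\textsc{Is-Pareto-Optimal}}}
\newcommand{\ParDom}{\textnormal{\textsc{Pareto-Dominance}}}
\newcommand{\MajDom}{\textnormal{\textsc{Majority-Dominance}}}
\newcommand{\property}[2]{\medskip\noindent\textbf{Property #1.} \emph{#2}\par\smallskip}
\title{Tight Complexity Results for Pareto and Majority Voting over\\
Acyclic Binary Polynomially Connected $m$CP-nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m$CP-net describes the preferences of $m$ agents over a combinatorial
domain, with one CP-net for each agent. Lukasiewicz and Malizia located ten
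tasks of Pareto and majority voting over acyclic binary polynomially connected
$m$CP-nets in the polynomial hierarchy. For the existence of a majority optimum
outcome, i.e., of a Condorcet winner, they left a gap between \Pit-hardness and
membership in \Dt. Their lower bounds use three parents per feature and up to
six agents. In this paper, we close the gap: the problem is \Pit-complete, and
the upper bound holds for any number of agents and any preference
representation with a dominance test in \NP. We then classify the ten tasks,
over the same nets, for every fixed number of agents and every fixed bound on
the indegree, both with and without a common topological order (\OO-legality).
Each case is shown to be in \PT\ or complete for \NP, \coNP, \Sig, or \Pit. In
particular, the existence of a majority optimal outcome is \Sig-complete
already for three agents and indegree one, where dominance is tractable. For
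\OO-legal profiles with an indegree bound of at least two, recognizing a
majority optimum and deciding its existence are \NP-complete for three or four
agents and \Pit-complete for five or more. One of our tools is an algorithm
that, for any fixed number of acyclic binary CP-nets, finds in polynomial time
the majority optimum whenever there is one.
\end{abstract}

\section{Introduction}

A group that has to settle $n$ interdependent yes/no issues chooses among $2^n$
outcomes, far too many for its members to rank one by one.
\emph{CP-nets}~\cite{BBDHP} avoid such rankings. For each issue, or
\emph{feature}, an agent says which value she prefers, given the values of some
other features, its \emph{parents}. She prefers an outcome $\beta$ to an
outcome $\alpha$ if a sequence of improvements of single features leads from
$\alpha$ to $\beta$. An \emph{$m$CP-net}~\cite{RVW} collects the CP-nets of $m$
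agents, who compare outcomes by voting. \emph{Pareto} dominance asks for the
consent of all agents, and \emph{majority} dominance for that of more than
half. An outcome is \emph{optimal} if nothing dominates it, and \emph{optimum}
if it dominates everything else.

\begin{example}\label{ex:town}
Three councillors decide on a tram line ($A$) and a car-free centre ($B$). We
write an outcome as the pair of values of $A$ and $B$. The first councillor
opposes $B$, and wants $A$ exactly when $B$ is adopted, so that
$00\succ10\succ11\succ01$ for her. The second supports $A$, and wants $B$
exactly when $A$ is adopted, so that $11\succ10\succ00\succ01$. The third
opposes $A$ and supports $B$ unconditionally. For him, $01$ is best, $10$ is
worst, and $00$ and $11$ are incomparable. No two councillors agree on an
improvement of $00$, nor on one of $11$. Both outcomes are thus majority
optimal, and there is no majority optimum. Every feature has at most one
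parent, but the first two agents let $A$ and $B$ depend on each other in
opposite directions.\hfill$\lhd$
\end{example}

Lukasiewicz and Malizia~\cite{LM19} studied five tasks for each of the two
schemes: testing dominance, recognizing optimal and optimum outcomes, and
deciding whether these exist. Their setting, which is also ours, is that of
acyclic binary polynomially connected nets. Their strongest results are that
\ExOptl\ is \Sig-complete, that \IsOptm\ is \Pit-complete, and that \ExOptm\ is
\Pit-hard and in \Dt. They posed the exact complexity of the last problem as an
open question.

Their reductions also leave open what makes these problems hard. They use
indegree three, so that even the dominance test of a single agent is \NP-hard.
The reduction for \ExOptl\ uses six agents. Moreover, the profiles built for
optimal and optimum outcomes are not \emph{\OO-legal}, i.e., their nets have no
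topological order in common.

\paragraph{Contributions}
We answer the open question, and we determine how the complexity depends on
these three restrictions. Let $\Cl(m,d)$ be the class of acyclic binary
$m$CP-nets with exactly $m$ agents, indegree at most $d$, and a fixed
polynomial bound on the number of paths between two features (see
Section~\ref{sec:mcp}). Let $\CO(m,d)$ consist of its \OO-legal members.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] \ExOptm\ is in \Pit\ over every polynomially connected class of
acyclic binary $m$CP-nets, also when $m$ is part of the input. It is
\Pit-complete over every such class that contains $\Cl(3,2)$.
\item[(b)] For all fixed $m\ge1$ and $d\ge0$, the complexity of the ten voting
problems over $\Cl(m,d)$ and over $\CO(m,d)$ is as given in
Figure~\ref{fig:summary}.
\end{enumerate}
\end{theorem}

\begin{figure}[t]
\centering\small
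\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c||c|c|c|c||c|}
\hline
 & & \multicolumn{2}{c|}{$\Cl(m,d)$} & \multicolumn{2}{c||}{$\CO(m,d)$}
 & $(m,d)$\\
\textbf{Problem} & \textbf{Agents} & $d=1$ & $d\ge2$ & $d=1$ & $d\ge2$
 & in \cite{LM19}\\
\hline\hline
\ParDom & $m\ge1$ & in \PT & \NP & in \PT & \NP & $(1,3)$\\
\IsPar & $m\ge2$ & \coNP & \coNP & in \PT & in \PT & $(2,3)$\\
\hline
\MajDom & $m\ge1$ & in \PT & \NP & in \PT & \NP & $(1,3)$\\
\IsOptl & $m\ge2$ & \coNP & \coNP & in \PT & in \PT & $(2,3)$\\
\ExOptl & $m\ge3$ & \Sig & \Sig & trivial & trivial & $(6,3)$\\
\IsOptm & $m=3,4$ & \coNP & \Pit & in \PT & \NP & $(3,3)$\\
        & $m\ge5$ & \coNP & \Pit & in \PT & \Pit & \\
\ExOptm & $m=3,4$ & \coNP & \Pit & in \PT & \NP & $(3,3)$\\
        & $m\ge5$ & \coNP & \Pit & in \PT & \Pit & \\
\hline
\end{tabular}
\caption{The classification for fixed $m$ and $d$. A class name alone denotes
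completeness. All cases that are not displayed (smaller $m$, $d=0$, and the
other three Pareto problems) are in \PT. The last column gives the parameters
of the hardness proofs in~\cite{LM19}.}
\label{fig:summary}
\end{figure}

Part (a) comes from adapting a classical halving argument for
tournaments~\cite{Erdos,GGKN} to relations in \NP. Most of the work goes into
part (b), whose main new points are the following.
\begin{itemize}
\item \ExOptl\ is \Sig-complete for three agents and indegree one, and neither
number can be lowered without making the problem trivial. Similarly, \IsPar\ is
\coNP-complete for two agents and indegree one. These problems thus have their
full complexity on nets whose dominance test takes linear time.
\item For fixed $m$, the only outcome that can be majority optimum is
computable in polynomial time (Theorem~\ref{thm:candidate}). Verifying it is
\coNP-complete for indegree one and \Pit-complete for indegree two, as soon as
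$m\ge3$.
\item \OO-legality, which is known to make optimality easy, does not do the
same for optimums. With indegree two, their complexity rises from \PT\ to \NP\
at the third agent, and to \Pit\ at the fifth.
\end{itemize}
The tractable entries for dominance and optimality are essentially known, and
they are credited where they occur.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:basic} deals
with single CP-nets. Pareto voting is treated in Section~\ref{sec:pareto}, and
majority voting in Section~\ref{sec:majority}. Section~\ref{sec:related}
discusses earlier work, and Section~\ref{sec:concl} concludes. Three lemmas
have only a proof sketch in the body; they are proved in full in
Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{CP-nets}

There are $n$ \emph{features}, each with the values $0$ and $1$. An
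\emph{outcome} $\alpha$ gives a value $\alpha[F]$ to every feature $F$, and
$\zero$ is the all-zero outcome. A \emph{CP-net} $N$ consists of a directed
graph on the features, always acyclic in this paper, and of an explicit table
for each feature $F$. For each assignment to the parents of $F$, the table
lists the preferred value of $F$. We write $f_F(\alpha)$ for the value
preferred under $\alpha$, and we call $f_F$ the \emph{rule} of $F$. Rules are
specified by Boolean expressions, and the parents are the features occurring in
them. The \emph{indegree} of $N$ is the largest number of parents of a feature,
and $\|N\|$ is the size of $N$.

A feature $F$ is \emph{flippable} in $\alpha$ if $\alpha[F]\ne f_F(\alpha)$.
Changing the value of a flippable feature is an \emph{improving flip}; it
\emph{raises} the feature to $1$ or \emph{lowers} it to $0$. We write
$\beta\succeq_N\alpha$ if a possibly empty sequence of improving flips leads
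from $\alpha$ to $\beta$. If also $\beta\ne\alpha$, then we write
$\beta\succ_N\alpha$ and say that $N$ \emph{prefers} $\beta$ to $\alpha$. To
\emph{sweep} a set of features means to go through them in topological order
and to flip each one that is flippable at its turn. The result depends only on
the values of the features outside the set.

A class of nets is \emph{polynomially connected} if the number of directed
paths between two features of a net $N$ in the class is bounded by a polynomial
in $\|N\|$.

\begin{fact}[\cite{BBDHP}]\label{fact:cp}
In an acyclic CP-net, no nonempty sequence of improving flips returns to its
starting point. Over a polynomially connected class of acyclic binary CP-nets,
deciding $\beta\succ_N\alpha$ is in \NP.
\end{fact}

\subsection{\texorpdfstring{$m$}{m}CP-nets}\label{sec:mcp}

An \emph{$m$CP-net}, or \emph{profile}, is a tuple
$\M=\langle N_1,\dots,N_m\rangle$ of CP-nets on the same features. We
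abbreviate $\succ_{N_i}$ to $\succ_i$. An outcome $\beta$ \emph{Pareto
dominates} $\alpha$ if $\beta\succ_i\alpha$ for all $i$, and it \emph{majority
dominates} $\alpha$ if $\beta\succ_i\alpha$ for more than $m/2$ agents $i$. For
either scheme $s$, an outcome is \emph{$s$ optimal} if no outcome $s$ dominates
it, and \emph{$s$ optimum} if it $s$ dominates every other outcome. This gives
ten problems.

\medskip
\begin{tabular}{lll}
\textit{Problem} & \textit{Instance} & \textit{Question}\\
$s$-\textsc{Dominance} & $\M,\alpha,\beta$ & Does $\beta$ $s$ dominate $\alpha$?\\
\textsc{Is}-$s$-\textsc{Optimal} & $\M,\alpha$ & Is $\alpha$ $s$ optimal?\\
\textsc{Exists}-$s$-\textsc{Optimal} & $\M$ & Is some outcome $s$ optimal?\\
\textsc{Is}-$s$-\textsc{Optimum} & $\M,\alpha$ & Is $\alpha$ $s$ optimum?\\
\textsc{Exists}-$s$-\textsc{Optimum} & $\M$ & Is some outcome $s$ optimum?
\end{tabular}
\medskip

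A profile is \emph{\OO-legal} if some order of the features is topological for
all its nets. Such an order is found by sorting the union of their graphs. Fix
any polynomial $p$ with $p(t)\ge2t$ for all $t\ge0$. The class $\Cl(m,d)$
contains the profiles of exactly $m$ nets in which each net $N$ has indegree at
most $d$ and at most $p(\|N\|)$ paths between any two features. Its \OO-legal
members form $\CO(m,d)$.

\subsection{Computational complexity}

We use polynomial-time many-one reductions. The class \Dt\ consists of the
intersections of a language in \Sig\ with one in \Pit. For 3CNF formulas
$\phi$, satisfiability is \NP-complete, and the validity of
$\forall X\exists Y\,\phi(X,Y)$ is \Pit-complete~\cite{Stockmeyer,Wrathall};
hence that of $\exists X\forall Y\,\neg\phi(X,Y)$ is \Sig-complete.
\textsc{Max-Cut} asks whether a simple graph has a cut with at least $\kappa$
edges, and it is \NP-complete~\cite{GJS}. We may assume that $\kappa$ lies
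between $1$ and the number of edges, and that the graph is connected, since
identifying one vertex from each component preserves the maximum size of a cut.

As in~\cite{LM19}, an \emph{\NP-representation} is a way of encoding strict
partial orders on a combinatorial domain for which dominance can be tested in
\NP. Outcomes are strings of length polynomial in the input. By
Fact~\ref{fact:cp}, the nets of all our classes are of this kind.

\begin{fact}[\cite{LM19}]\label{fact:LM}
\begin{enumerate}
\item[(1)] For profiles in an \NP-representation, \ParDom\ and \MajDom\ are in
\NP, \IsPar\ and \IsOptl\ are in \coNP, \ExOptl\ is in \Sig, and \IsOptm\ is in
\Pit.
\item[(2)] Every acyclic $m$CP-net has a Pareto optimal outcome (see
also~\cite{RVW}). Recognizing a Pareto optimum of an acyclic $m$CP-net and
deciding its existence are in \PT.
\end{enumerate}
\end{fact}

\section{Complexity of dominance on CP-nets}\label{sec:basic}

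We first collect three properties of flipping sequences. We then show that the
dominance test becomes hard exactly at indegree two.

\subsection{Preliminaries}

Fix a topological order of $N$. For $\alpha\ne\beta$, write $\beta>_N\alpha$ if
the first feature on which the two outcomes differ is flippable in $\alpha$.
That feature is flippable in exactly one of them, so exactly one of
$\beta>_N\alpha$ and $\alpha>_N\beta$ holds. The following observation
underlies the ordering queries of~\cite{BBDHP}.

\begin{lemma}\label{lem:lex}
If $\beta\succ_N\alpha$, then $\beta>_N\alpha$.
\end{lemma}
\begin{proof}
Let $u(\alpha)$ be the bit string that marks, in topological order, the
features flippable in $\alpha$. An improving flip changes a $1$ of this string
to $0$ and keeps all earlier bits. Hence $u(\beta)$ is lexicographically
smaller than $u(\alpha)$. The two strings first differ at the first feature on
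which $\alpha$ and $\beta$ differ.
\end{proof}

Suppose now that $N$ has indegree at most one. We delete the edge into any
feature with a constant rule. Then $N$ is a forest in which every non-root
copies or negates its parent. Let $h_F(\alpha)$ be the number of features that
are flippable in $\alpha$ on the path from the root to $F$, both ends included.
The next lemma is a closed form of the counting of value changes by Bigot et
al.~\cite{BFMZ}.

\begin{lemma}\label{lem:forest}
Let $N$ have indegree at most one. Then $\beta\succeq_N\alpha$ if and only if
$h_F(\beta)\le h_F(\alpha)$ for all features $F$.
\end{lemma}
\begin{proof}
An improving flip of $F$ makes $F$ unflippable, reverses the flippability of
each child of $F$, and affects nothing else. A path from a root contains at
most one child of $F$, and only if it contains $F$. So no count increases.

Conversely, let $\alpha\ne\beta$ and $\delta_F=h_F(\alpha)-h_F(\beta)\ge0$ for
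all $F$. The counts determine the flippable features, and these determine the
outcome, so some $\delta_F$ is positive. A topmost feature with $\delta_F>0$ is
flippable in $\alpha$. Among the features that are flippable in $\alpha$ and
have $\delta_F>0$, take a deepest one, $F$. A child $F'$ of $F$ that is
flippable in $\alpha$ would have $\delta_{F'}\ge\delta_F$, so there is none.
Hence flipping $F$ lowers $h_F$ by one and keeps all other counts. The claim
follows by induction on $\sum_F\delta_F$.
\end{proof}

Call a feature $J$ the \emph{key} of a net if $J$ has no children and is the
only feature flippable in $\zero$.

\begin{lemma}\label{lem:key}
Let $N$ have the key $J$. The only outcome that $N$ prefers to $\zero$ is the
one in which just $J$ has value $1$. Moreover, $\zero\succeq_N\beta$ if and
only if $\beta[J]=0$ or there is $\gamma\succeq_N\beta$ with $f_J(\gamma)=0$.
\end{lemma}
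\begin{proof}
After $J$ is raised in $\zero$, no feature is flippable. The condition in the
second claim is necessary, because $J$ must end with value $0$. If it holds,
then from $\beta$ we can reach an outcome in which $J$ has value $0$. Sweeping
all other features then yields $\zero$.
\end{proof}

\subsection{Dominance with indegree one and two}\label{sec:formula}

We adapt the formula nets of~\cite{LM19} so that two parents suffice. Let
$\phi$ be a CNF formula. By adding the clauses $v\lor\neg v$, we may assume
that every literal occurs in it. Write $\phi$ as a tree of binary $\land$ and
$\lor$ gates, with literals at the leaves. We denote the complement of a
literal $\ell$ by $\bar\ell$. The features are:
\begin{itemize}
\item two features $G$ and $U$;
\item a \emph{variable feature} $V_\ell$ for each literal $\ell$;
\item the \emph{circuit features}: one feature $L_\ell$ for each literal
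$\ell$, which serves for all leaves labelled $\ell$, and one feature for each
gate. The feature of the output gate is $Z$.
\end{itemize}
The rules of the \emph{formula net} $\NF(\phi)$ are given in
Figure~\ref{fig:formula}. The figure also defines four nets for
Section~\ref{sec:optimum}. For two of them, the variables of $\phi$ are split
into sets $X$ and $Y$.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
Feature & $\NF(\phi)$ & $\NFg(\phi)$ & $\NKU(\phi)$ & $\NKG(\phi)$ & $\NI$\\
\hline\hline
$G$ & $0$ & $0$ & $0$ & $\neg Z$ & $1$\\
$V_\ell$ & $G$ & $G$ & $0$ & $0$ & $0$\\
$L_\ell$, $\ell$ over $X$ & $V_\ell\land\neg V_{\bar\ell}$
 & $V_\ell\land\neg V_{\bar\ell}$ & $V_\ell\land V_{\bar\ell}$
 & $V_\ell\land V_{\bar\ell}$ & $0$\\
$L_\ell$, $\ell$ over $Y$ & $V_\ell\land\neg V_{\bar\ell}$
 & $V_\ell\land\neg V_{\bar\ell}$ & $V_\ell\lor V_{\bar\ell}$
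 & $V_\ell\lor V_{\bar\ell}$ & $0$\\
gate $\circ$ with inputs $H,H'$ & $H\circ H'$ & $H\circ H'$ & $H\lor H'$
 & $H\lor H'$ & $0$\\
$U$ & $\neg Z$ & $\neg(G\land Z)$ & $\neg Z$ & $0$ & $0$\\
\hline
Key & $U$ & $U$ & $U$ & $G$ & $G$\\
\hline
\end{tabular}
\caption{Rules of five nets of indegree at most two.}
\label{fig:formula}
\end{figure}

All five nets are acyclic. With the gates ordered from the leaves to the
output, the order of the rows is topological for all of them except
$\NKG(\phi)$. Apart from the edge from $G$ to $U$, a path between two given
features is determined by at most one leaf and one of two variable features.
There are therefore at most $2n$ such paths.

We say that an outcome \emph{shows} a literal $\ell$ if $V_\ell$ has value $1$
and $V_{\bar\ell}$ has value $0$ in it.

\begin{lemma}\label{lem:eval}
Consider a sequence of improving flips in $\NF(\phi)$ or $\NFg(\phi)$ that
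starts with all circuit features at $0$ and raises $Z$. If variable features
are only raised, or only lowered, then $\phi$ has a model in which all literals
shown during the sequence are true.
\end{lemma}
\begin{proof}
Since variable features move in one direction only, the sequence cannot show
both $\ell$ and $\bar\ell$. Let $\tau$ be an assignment making all shown
literals true. The feature $L_\ell$ is raised only while $\ell$ is shown, and
the gates are monotone. By induction from the leaves, every circuit feature
that is ever raised stands for a subformula that is true under $\tau$. This
applies to $Z$.
\end{proof}

Let $\beta^*$ give value $0$ to the circuit features and value $1$ to all
others.

\begin{lemma}\label{lem:sat}
In $\NF(\phi)$, we have $\beta^*\succeq\beta$ whenever $\beta[G]=1$, and
$\zero\succ\beta^*$ if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
For the first claim, sweep all features but $G$. By Lemma~\ref{lem:key},
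$\zero\succ\beta^*$ if and only if some sequence from $\beta^*$ raises $Z$.
Given a model of $\phi$, lower $G$, lower $V_\ell$ for each false literal
$\ell$, and sweep the circuit features. This raises $Z$. Conversely, only $G$
is flippable in $\beta^*$, and once lowered it stays at $0$. So variable
features are only lowered, and Lemma~\ref{lem:eval} applies.
\end{proof}

Lemmas~\ref{lem:forest} and~\ref{lem:sat} give the following. The first half is
known~\cite{BBDHP}, even with a linear time bound~\cite{BFMZ}.

\begin{theorem}\label{thm:dom}
Deciding $\beta\succ_N\alpha$ is in \PT\ over $\Cl(1,1)$ and \NP-hard over
$\Cl(1,2)$.
\end{theorem}

\section{Complexity of Pareto voting}\label{sec:pareto}

By Fact~\ref{fact:LM}(2), only dominance and the recognition of optimal
outcomes remain to be classified. We begin with a construction that also serves
for majority voting.

\subsection{Preliminaries}\label{sec:forests}

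Let $\phi(X,Y)$ be a 3CNF formula with the clauses
$\ell_{j,1}\lor\ell_{j,2}\lor\ell_{j,3}$, $1\le j\le k$. We build four nets
$N_1,\dots,N_4$ of indegree at most one. Their features are:
\begin{itemize}
\item the \emph{choice features} $A_x$ and $B_x$, for $x\in X$;
\item the \emph{work features}: $Q$, $Q'$, $R$, $S$, $S'$; the features $L_v$,
$L_{\neg v}$, $E_v$ for $v\in X\cup Y$; and the features $P_{j,1}$, $P_{j,2}$,
$P_{j,3}$, $D_j$ for $1\le j\le k$.
\end{itemize}
Their rules are given in Figure~\ref{fig:forests}, where $D_0$ stands for $R$.
Each net is a forest. On every pair $A_x,B_x$, the first three nets are those
of Example~\ref{ex:town}, whose two optimal outcomes serve as the truth values
of $x$.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l||c|c|c|c|}
\hline
Feature & $N_1$ & $N_2$ & $N_3$ & $N_4$\\
\hline\hline
$A_x$ & $B_x$ & $1$ & $0$ & $0$\\
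$B_x$ & $0$ & $A_x$ & $1$ & $0$\\
\hline
$Q'$ & $0$ & $0$ & $0$ & $\neg Q$\\
$S'$ & $0$ & $\neg S$ & $0$ & $Q'$\\
$E_v$ & $0$ & $L_v$ & $0$ & $Q'$\\
$R$ & $1$ & $S'$ & $0$ & $Q'$\\
$L_v$ & $A_v$ if $v\in X$; \ $1$ if $v\in Y$ & $S'$ & $0$ & $Q'$\\
$L_{\neg v}$ & $\neg A_v$ if $v\in X$; \ $1$ if $v\in Y$ & $E_v$ & $0$ & $Q'$\\
$P_{j,1}$ & $L_{\ell_{j,1}}$ & $1$ & $0$ & $Q'$\\
$P_{j,t}$, $t=2,3$ & $L_{\ell_{j,t}}$ & $\neg P_{j,t-1}$ & $0$ & $Q'$\\
$D_j$ & $D_{j-1}$ & $P_{j,3}$ & $0$ & $Q'$\\
$S$ & $D_k$ & $1$ & $0$ & $Q'$\\
$Q$ & $R$ & $R$ & $0$ & $1$\\
\hline
\end{tabular}
\caption{Rules of the four forests built from $\phi(X,Y)$.}
\label{fig:forests}
\end{figure}

An outcome $\alpha$ is \emph{idle} if all its work features have value $0$. We
write $\sigma_\alpha$ for the assignment $x\mapsto\alpha[A_x]$ to $X$.

\begin{lemma}\label{lem:four}
Let $\alpha$ be an outcome.
\begin{enumerate}
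\item[(1)] If $\alpha$ is not idle, then some outcome is preferred to $\alpha$
by three of the four nets.
\item[(2)] If $\alpha$ is idle and $\phi(\sigma_\alpha,Y)$ is satisfiable, then
some outcome is preferred to $\alpha$ by $N_1$, $N_2$, and $N_4$.
\item[(3)] If $\alpha$ is idle, $\alpha[A_x]=\alpha[B_x]$ for all $x\in X$, and
$\phi(\sigma_\alpha,Y)$ is unsatisfiable, then no outcome is preferred to
$\alpha$ by two of $N_1,N_2,N_3$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (sketch)]
The nets $N_1$ and $N_2$ share the task of checking a model. The former
enforces implications between work features. The latter, through the counts of
Lemma~\ref{lem:forest}, excludes complementary literals and unsatisfied
clauses. The full proof is in Appendix~\ref{app:pareto}.
\end{proof}

\subsection{Complexity of Pareto dominance}

A profile of $m$ copies of one net is \OO-legal, and both of its dominance
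relations equal the preference relation of that net. So Theorem~\ref{thm:dom}
and Fact~\ref{fact:LM}(1) settle dominance for both schemes at once.

\begin{corollary}\label{cor:dom}
For every $m\ge1$, \ParDom\ and \MajDom\ are in \PT\ over $\Cl(m,1)$. For
$d\ge2$, they are \NP-complete over $\Cl(m,d)$ and over $\CO(m,d)$.
\end{corollary}

\subsection{Complexity of Pareto optimality}

In \OO-legal profiles, optimality is a local property. This is familiar from
sequential voting (cf.~\cite{LangXia}), and we include the short argument.

\begin{theorem}\label{thm:legaloptimal}
Over \OO-legal profiles, \IsPar\ and \IsOptl\ are in \PT, and a majority
optimal outcome always exists.
\end{theorem}
\begin{proof}
Suppose that $q$ agents prefer $\beta$ to $\alpha$, and let $F$ be the first
feature in the common order on which the two differ. By Lemma~\ref{lem:lex},
$F$ is flippable in $\alpha$ for all these agents. Conversely, $q$ agents for
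whom a feature is flippable agree on an improvement. So $\alpha$ is optimal if
and only if no feature is flippable in it for $q$ agents, where $q=m$ for
Pareto and $q=\lfloor m/2\rfloor+1$ for majority voting. We obtain a majority
optimal outcome by giving each feature, in the common order, a value that at
least half of the agents prefer given the earlier values.
\end{proof}

Without a common order, two forests suffice for hardness.

\begin{theorem}\label{thm:pareto}
For $m\ge2$ and $d\ge1$, \IsPar\ is \coNP-complete over $\Cl(m,d)$.
\end{theorem}
\begin{proof}
Membership is in Fact~\ref{fact:LM}(1). Given a 3CNF formula $\phi$, use the
construction of Section~\ref{sec:forests} with $X=\emptyset$, and take $N_1$
and $m-1$ copies of $N_2$. By parts (2) and (3) of Lemma~\ref{lem:four},
$\zero$ is Pareto optimal if and only if $\phi$ is unsatisfiable.
\end{proof}

\section{Complexity of majority voting}\label{sec:majority}

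For $m\le2$, majority and Pareto voting coincide, and majority dominance was
classified in Corollary~\ref{cor:dom}. After two preparatory lemmas, we treat
optimal outcomes and then optimums.

\subsection{Preliminaries}

The first lemma is the halving step behind the classical fact that tournaments
have dominating sets of logarithmic size~\cite{Erdos}. Let $\rhd$ be an
asymmetric relation on the outcomes. For a set $\mathcal S$ of outcomes, put
\[
W(\mathcal S)=\{\alpha\mid \alpha=\beta\text{ or }\alpha\rhd\beta,
\text{ for every }\beta\in\mathcal S\}.
\]

\begin{lemma}\label{lem:halve}
Let $W=W(\mathcal S)$ have $w\ge1$ elements, and let
$\deg(\beta)=|\{\alpha\in W\mid\alpha\rhd\beta\}|$. The average of
$\deg(\beta)$ over $\beta\in W$ is at most $(w-1)/2$. If $\beta\in W$ and
$\deg(\beta)\le(w-1)/2$, then
$1\le|W(\mathcal S\cup\{\beta\})|\le\lceil w/2\rceil$.
\end{lemma}
\begin{proof}
By asymmetry, the degrees of the members of $W$ sum to at most $\binom w2$. For
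$\beta\in W$, the set $W(\mathcal S\cup\{\beta\})$ has $1+\deg(\beta)$
elements.
\end{proof}

The second lemma is shared by all our lower bounds for optimums. We say that a
family of nets \emph{covers} an outcome $\beta$ if $\zero\succeq_N\beta$ for at
least one net $N$ of the family. The family is \emph{covering} if it covers
every outcome. It is \emph{anchored} if no outcome is preferred to $\zero$ by
all its nets.

\begin{lemma}\label{lem:pad}
Take an anchored family of $r\le\lceil m/2\rceil$ nets. Add
$\lfloor m/2\rfloor$ nets in which every rule is $0$, and $\lceil m/2\rceil-r$
nets in which every rule is $1$. For the resulting $m$CP-net, the following are
equivalent: the family is covering; $\zero$ is majority optimum; there is a
majority optimum.
\end{lemma}
\begin{proof}
Let $\beta\ne\zero$. All added nets of the first kind, and none of the second,
prefer $\zero$ to $\beta$. So $\zero$ majority dominates $\beta$ if and only if
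the family covers $\beta$. For $\beta$ to majority dominate $\zero$, it would
need $\lfloor m/2\rfloor+1\ge\lceil m/2\rceil$ votes, none of them from a net
of the first kind. It would thus need the whole family, which is anchored.
Hence $\beta$ is not majority optimum.
\end{proof}

The added nets have no edges, so they affect neither the indegree nor
\OO-legality.

\subsection{Complexity of majority optimality}

Theorem~\ref{thm:legaloptimal} has dealt with \OO-legal profiles. In general,
both problems reach their upper bounds at the smallest possible parameters.

\begin{theorem}\label{thm:optimal}
Let $d\ge1$. Over $\Cl(m,d)$, \IsOptl\ is \coNP-complete for every $m\ge2$, and
\ExOptl\ is \Sig-complete for every $m\ge3$.
\end{theorem}
\begin{proof}
Membership is in Fact~\ref{fact:LM}(1), and the case $m=2$ is
Theorem~\ref{thm:pareto}. Given $\phi(X,Y)$, consider the nets of
Section~\ref{sec:forests}. If $m=4$, let $\M=\langle N_1,N_2,N_3,N_4\rangle$.
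If $m=3$ or $m\ge5$, let $\M$ consist of $\lfloor m/3\rfloor$ or
$\lceil m/3\rceil$ copies of each of $N_1,N_2,N_3$; note that then
$\lceil m/3\rceil<m/2$. In both cases, the agents holding any given three of
the four nets form a majority, and every majority holds at least two of
$N_1,N_2,N_3$.

If $\phi(\sigma,Y)$ is satisfiable for every assignment $\sigma$ to $X$, then
every outcome is majority dominated, by parts (1) and (2) of
Lemma~\ref{lem:four}. If $\phi(\sigma,Y)$ is unsatisfiable for some $\sigma$,
then the idle outcome with $A_x=B_x=\sigma(x)$ for all $x$ is majority optimal,
by part (3). So $\M$ has a majority optimal outcome if and only if
$\exists X\forall Y\,\neg\phi$ is valid. For $X=\emptyset$, the same argument
shows that $\zero$ is majority optimal if and only if $\phi$ is unsatisfiable.
\end{proof}

\subsection{Complexity of majority optimums}\label{sec:optimum}

We start with the membership results. The first one closes the gap
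in~\cite{LM19}.

\begin{theorem}\label{thm:pi2}
For profiles in an \NP-representation, with any number of agents, \ExOptm\ is
in \Pit.
\end{theorem}
\begin{proof}
Let there be at most $2^n$ outcomes, with $n$ polynomial in the input, and let
$\rhd$ be majority dominance, which is asymmetric. We claim that a majority
optimum exists if and only if
\begin{equation}\label{eq:helly}
W(\mathcal S)\ne\emptyset\quad\text{for every set $\mathcal S$ of at most
$n+1$ outcomes.}
\end{equation}
A majority optimum belongs to every $W(\mathcal S)$. Suppose that there is
none. Starting from $\mathcal S=\emptyset$, at most $n$ applications of
Lemma~\ref{lem:halve} give a set $\mathcal S$ with $|\mathcal S|\le n$ for
which $W(\mathcal S)$ is a singleton $\{\alpha\}$. Since $\alpha$ is not
majority optimum, it fails to dominate some $\beta\ne\alpha$. Then
$W(\mathcal S\cup\{\beta\})=\emptyset$, which proves the claim.

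Given $\mathcal S$, the condition $W(\mathcal S)\ne\emptyset$ is in \NP: guess
a member together with at most $n+1$ certificates of majority dominance. Hence
\eqref{eq:helly} is a \Pit\ condition.
\end{proof}

For a fixed number of CP-nets, the halving can be carried out efficiently, and
without any dominance test. Polynomial connectedness is not needed for this.

\begin{theorem}\label{thm:candidate}
For every fixed $m$, there is a polynomial-time algorithm that, given an
acyclic binary $m$CP-net $\M$, returns an outcome that is the majority optimum
of $\M$ if $\M$ has one. In particular, over any class of such $m$CP-nets,
\ExOptm\ reduces to \IsOptm.
\end{theorem}
\begin{proof}
Fix a topological order for each net $N_i$, and let $>_i$ be the relation
$>_{N_i}$. Put $\alpha\rhd\beta$ if $\alpha>_i\beta$ for more than $m/2$
agents. This relation is asymmetric and can be tested in polynomial time. By
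Lemma~\ref{lem:lex}, it contains majority dominance, so a majority optimum lies
in every $W(\mathcal S)$. We start from $\mathcal S=\emptyset$, apply
Lemma~\ref{lem:halve} at most $n$ times, and return the only remaining member
of $W(\mathcal S)$. We have to show that a round takes polynomial time. A
\emph{subcube} is the set of all outcomes extending a partial assignment.

\emph{Representing $W=W(\mathcal S)$.} For each agent $i$, consider the
decision tree that reads an outcome in the order of $i$. It stops when all
features have been read, or as soon as no member of $\mathcal S$ agrees with
the values read. The tree has at most $n|\mathcal S|\le n^2$ inner nodes, so
its leaves partition the outcomes into at most $n^2+1$ subcubes. For each
$\beta\in\mathcal S$, the leaf of $\alpha$ determines whether $\alpha=\beta$
and, if not, the first feature on which they differ. Hence it determines
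whether $\alpha>_i\beta$. The common refinement of the $m$ partitions has at
most $(n^2+1)^m$ subcubes, each contained in $W$ or disjoint from it. Testing
one member of each gives $W$ as a disjoint union of subcubes, and also $w=|W|$.

\emph{Counting pairs.} Given subcubes $C$ and $D$, we count the pairs
$(\alpha,\beta)\in C\times D$ with $\alpha\rhd\beta$. The \emph{type} of a pair
of distinct outcomes records, for each $i$, the first feature $F_i$ in the
order of $i$ on which they differ, and the values of $\beta$ on $F_i$ and on
its parents in $N_i$. Since the tables are explicit, there are at most
$(2\|\M\|)^m$ types. The type determines whether $\alpha\rhd\beta$. Lying in
$C\times D$ and having a given type is a conjunction of conditions, each on a
single pair $(\alpha[F],\beta[F])$. So the number of such pairs is a product of
$n$ easily computed factors from $\{0,\dots,4\}$. We sum these products over
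the types that give $\alpha\rhd\beta$.

\emph{Choosing $\beta$.} We use the method of conditional expectations. By the
two steps above, for any subcube $D$ we can compute
\[
w(D)=|W\cap D|\qquad\text{and}\qquad e(D)=\sum_{\beta\in W\cap D}\deg(\beta).
\]
Call $D$ \emph{good} if $w(D)>0$ and $e(D)\le w(D)(w-1)/2$. The set of all
outcomes is good by Lemma~\ref{lem:halve}. Both quantities are additive, so
when a good subcube is split on a feature, one of its halves is good. After $n$
splits, we have an outcome $\beta\in W$ with $\deg(\beta)\le(w-1)/2$, which we
add to $\mathcal S$.
\end{proof}

It remains to bound the cost of verification. We first consider indegree one.

\begin{theorem}\label{thm:foresttest}
For fixed $m$, \IsOptm\ is in \coNP\ over $\Cl(m,1)$ and in \PT\ over
$\CO(m,1)$.
\end{theorem}
\begin{proof}
Let $h^i$ denote the counts of Lemma~\ref{lem:forest} in $N_i$. By that lemma,
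$\alpha$ is not majority optimum if and only if there are a set $I$ of
$\lceil m/2\rceil$ agents, features $F_i$ for $i\in I$, and an outcome $\beta$
such that $h^i_{F_i}(\beta)<h^i_{F_i}(\alpha)$ for all $i\in I$. This is an
\NP\ condition.

For an \OO-legal profile, enumerate $I$ and the features $F_i$, and search for
$\beta$ by dynamic programming along the common order. For each $i\in I$, a
state stores two data on the path of $N_i$ from the root to $F_i$: the value of
its most recently assigned feature, and the number of its flippable features so
far. These data can be updated when the next feature gets a value, because the
features of every path are assigned from the root downwards. There are at most
$(2n+2)^m$ states in each step.
\end{proof}

With three or four agents, a common order removes the universal quantifier
altogether.

\begin{theorem}\label{thm:np}
For $m\in\{3,4\}$ and every $d$, \IsOptm\ is in \NP\ over $\CO(m,d)$.
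\end{theorem}
\begin{proof}
Say that agent $i$ \emph{objects} to $\beta$ if $\alpha\not\succeq_i\beta$. For
these values of $m$, the outcome $\alpha$ is majority optimum if and only if no
outcome has two objectors. Let $F_1,\dots,F_n$ be the common order, and let
$\Delta_k$ be the set of outcomes that first differ from $\alpha$ at $F_k$.
Sweeping $F_{k+1},\dots,F_n$ in $N_j$ leads from every member of $\Delta_k$ to
one and the same outcome $\gamma_{j,k}\in\Delta_k$. We claim that $\alpha$ is
majority optimum if and only if
\begin{equation}\label{eq:np}
\alpha\succ_j\gamma_{j,k}\quad\text{for all $j,k$ such that $F_k$ is flippable
in $\alpha$ for some agent $i\ne j$.}
\end{equation}
These are at most $4n$ dominance tests, so the theorem follows from the claim
and Fact~\ref{fact:cp}.

If $F_k$ is flippable in $\alpha$ for $i$, then $i$ objects to all of
$\Delta_k$, by Lemma~\ref{lem:lex}. Hence \eqref{eq:np} is necessary.

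Now assume \eqref{eq:np}, and suppose that some outcome has two objectors. Take
such an outcome $\beta\in\Delta_k$ with $k$ as large as possible, and let $i\ne
j$ object to it. If $F_k$ is flippable in $\alpha$ for $i$, then
$\alpha\succ_j\gamma_{j,k}\succeq_j\beta$, a contradiction. The same holds with
$i$ and $j$ exchanged. So $F_k$ is flippable in $\beta$ for both agents. Let
$\beta'$ be the result of this flip. Since $\beta'\succ_i\beta$ and
$\beta'\succ_j\beta$, both agents object to $\beta'$. Thus $\beta'\ne\alpha$,
and $\beta'\in\Delta_{k'}$ for some $k'>k$. This contradicts the choice of $k$.
\end{proof}

We turn to the lower bounds. For indegree two, we use the nets of
Figure~\ref{fig:formula}. The \emph{guarded} formula net $\NFg(\phi)$ can lower
$U$ only while $G$ still has value $1$. The nets $\NKU(\phi)$ and $\NKG(\phi)$
detect outcomes that do not encode a partial assignment to $X$. This division
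of labour is taken from the \Pit-hardness proof in~\cite{LM19}. The net
$\NKG(\phi)$ violates the common order, and we show that $\NKU(\phi)$ and $\NI$
together can replace it.

\begin{lemma}\label{lem:cover}
The following three families are anchored. Moreover:
\begin{enumerate}
\item[(1)] $\{\NF(\phi),\NI\}$ is covering if and only if $\phi$ is
satisfiable;
\item[(2)] $\{\NFg(\phi),\NKG(\phi)\}$ is covering if and only if
$\forall X\exists Y\,\phi$ is valid;
\item[(3)] $\{\NFg(\phi),\NKU(\phi),\NI\}$ is covering if and only if
$\forall X\exists Y\,\phi$ is valid.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (sketch)]
Part (1) follows from Lemma~\ref{lem:sat}. In parts (2) and (3), the uncovered
outcomes correspond to the partial assignments to $X$ that extend to no model
of $\phi$. The full proof is in Appendix~\ref{app:majority}.
\end{proof}

For indegree one, we reduce from \textsc{Max-Cut}. Let $\Gamma$ be a connected
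graph on $\nu$ vertices, and let $\kappa$ be the threshold. Pick a vertex $o$
of $\Gamma$, and add a new vertex $z$. We define two connected multigraphs on
these $\nu+1$ vertices:
\begin{itemize}
\item $\Gamma^+$ has $\nu$ copies of the edges $ov$ and $vz$, for each
$v\notin\{o,z\}$;
\item $\Gamma^-$ has the edges of $\Gamma$ and $\nu(\nu-1)-\kappa+1\ge1$ copies
of the edge $oz$.
\end{itemize}
Let $w_0=o,w_1,\dots,w_T$ be a closed walk that uses each edge of $\Gamma^+$
exactly twice, followed by one that uses each edge of $\Gamma^-$ exactly twice.
Step $t$ goes from $w_{t-1}$ to $w_t$. The steps of the first part are
\emph{positive}, and the others are \emph{negative}. Every vertex is visited
before the first negative step.

For each vertex $v$, there is a $(T+1)\times(T+1)$ \emph{grid} of features, and
there are features $P^v_{i,t}$ for $i\in\{1,2\}$ and $1\le t\le T$, called
\emph{ports of type $i$}. The \emph{$1$-block} and the \emph{$2$-block} of $v$
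are the following sequences of features:
\begin{align*}
&\text{row }1,\ P^v_{2,1},\ \text{row }2,\ P^v_{2,2},\ \dots,\ P^v_{2,T},\
\text{row }T+1;\\
&\text{column }1,\ P^v_{1,1},\ \text{column }2,\ P^v_{1,2},\ \dots,\
P^v_{1,T},\ \text{column }T+1.
\end{align*}
For $i\in\{1,2\}$, we turn the walk into a sequence $\pi_i$ of distinct
features. If $w_t=v$ is the first visit to $v$, then it is replaced by the
$i$-block of $v$, and otherwise by the single port $P^v_{i,t}$. The graph of
the net $\mathsf P_i$ is the path $\pi_i$. The first feature of $\pi_i$ and all
features outside $\pi_i$ have the rule $0$. A port entered by a negative step
negates its predecessor. Every other feature of $\pi_i$ copies its predecessor.
As $T=O(\nu^2)$, the construction takes polynomial time.

\begin{lemma}\label{lem:cut}
The family $\{\mathsf P_1,\mathsf P_2\}$ is anchored. It is covering if and
only if $\Gamma$ has no cut with at least $\kappa$ edges.
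\end{lemma}
\begin{proof}[Proof (sketch)]
By Lemma~\ref{lem:forest}, an outcome is uncovered if and only if, on some
prefix of each path, it changes value more often at negations than at copies.
The grids allow us to round such an outcome to one value per vertex, which
gives a large cut. The full proof is in Appendix~\ref{app:majority}.
\end{proof}

\begin{theorem}\label{thm:hard}
Both \IsOptm\ and \ExOptm\ are
\begin{itemize}
\item \coNP-hard over $\Cl(m,1)$, \NP-hard over $\CO(m,2)$, and \Pit-hard over
$\Cl(m,2)$, for every $m\ge3$;
\item \Pit-hard over $\CO(m,2)$, for every $m\ge5$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pad} to the families of Lemma~\ref{lem:cut} and of parts
(1), (2), and (3) of Lemma~\ref{lem:cover}, respectively. The first three have
two nets, and the last has three. The families of parts (1) and (3) are
\OO-legal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
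Part (a) follows from Fact~\ref{fact:cp} and Theorems~\ref{thm:pi2}
and~\ref{thm:hard}. In part (b), the rows for dominance are
Corollary~\ref{cor:dom}, and those for optimal outcomes are
Theorems~\ref{thm:legaloptimal}, \ref{thm:pareto}, and~\ref{thm:optimal}. For
\IsOptm, the upper bounds are Fact~\ref{fact:LM}(1) and
Theorems~\ref{thm:foresttest} and~\ref{thm:np}. They pass to \ExOptm\ by
Theorem~\ref{thm:candidate}, and Theorem~\ref{thm:hard} matches them.

For the cases not displayed, note that profiles with $m=1$ are \OO-legal and
that $\Cl(m,0)\subseteq\CO(m,1)$. The remaining ones follow from
Fact~\ref{fact:LM}(2), as the two schemes coincide for $m\le2$.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Global voting over CP-nets}

Rossi, Venable, and Walsh~\cite{RVW} introduced $m$CP-nets and their voting
semantics. Li, Vo, and Kowalczyk~\cite{LVK} computed majority winners with SAT
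solvers, without assuming a common order of the features. The closest earlier
work is~\cite{LM19}, which, to our knowledge, has the best previous bounds for
the majority problems studied here. We use its membership results, its encoding
of a Boolean variable by two features, and its way of sharing a reduction
between an evaluating agent and an agent that rules out ill-formed outcomes.
Its reductions place a whole formula in the dominance test of one agent. At
indegree one this is not possible, and our constructions for that case get
their hardness from the interaction of two agents instead. The
sequel~\cite{LM22} treats max and rank voting, and it shows that deciding the
existence of a Pareto optimum is \PT-complete.

\subsection{Structural restrictions}

Dominance in binary nets of indegree one was shown to take quadratic time by
Boutilier et al.~\cite{BBDHP}, and linear time by Bigot et al.~\cite{BFMZ}.
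\OO-legality is the standard assumption of sequential voting~\cite{LangXia}.
Under it, voting feature by feature already finds the only possible majority
optimum. Theorem~\ref{thm:candidate} achieves this without a common order, for
fixed $m$. The orders $>_i$ in its proof are conditionally lexicographic; the
aggregation of such orders was studied by Lang, Mengin, and Xia~\cite{LMX}.

\subsection{Condorcet winners and cuts}

Gilboa, Goldberg, Koutsoupias, and Nisan~\cite{GGKN} study winners of
exponentially large tournaments whose comparisons take deterministic polynomial
time. From Erd\H{o}s's bound~\cite{Erdos}, they derive that the existence of a
winner is in $\mathrm S_2^{\mathrm P}$. Theorem~\ref{thm:pi2} uses the same
small refuting sets. What we add there is that the \NP\ certificates of
dominance merge with the inner existential quantifier, so that they cost no
further level of the hierarchy.

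The use of two poles $o$ and $z$ before Lemma~\ref{lem:cut} follows the
reduction from \textsc{Max-Cut} to sparsest cut by Matula and
Shahrokhi~\cite{MS}. Replacing a vertex by a grid is a standard way to reduce
degrees. Here the rows and the columns belong to different agents.

\section{Conclusion}\label{sec:concl}

Deciding whether an acyclic binary polynomially connected $m$CP-net has a
majority optimum is \Pit-complete. For each fixed number of agents and each
bound on the indegree, with or without \OO-legality, each of the ten Pareto and
majority problems on these nets is now known to be tractable or complete for a
level of the polynomial hierarchy. The hardness of optimality comes from the
agents' disagreement on the order of the features, and it does not need a hard
dominance test. For optimums, either of these two causes suffices for
intractability.

The running times in Theorems~\ref{thm:candidate} and~\ref{thm:foresttest} have
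$m$ in the exponent. We have not determined the complexity of \ExOptm\ for
indegree one when $m$ is part of the input. It would also be interesting to
know whether the candidate of Theorem~\ref{thm:candidate} can be found in time
$g(m)\cdot\|\M\|^{O(1)}$ for some function $g$.

\appendix
\section{Detailed proofs}\label{sec:app}

\subsection{Proofs for Section~\ref{sec:pareto}}\label{app:pareto}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
\emph{Part (1).} Order the work features by the rows of
Figure~\ref{fig:forests}, with $D_1,\dots,D_k$ in this order. For each work
feature, there are three nets in which its rule is $0$ or a copy of an earlier
work feature:
\begin{itemize}
\item $N_1,N_2,N_3$ for $Q'$ and $Q$;
\item $N_2,N_3,N_4$ for $R$ and the features $L_\ell$;
\item $N_1,N_3,N_4$ for all others.
\end{itemize}
So lowering the first work feature with value $1$ in $\alpha$ is an improving
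flip in three nets.

\medskip\noindent\emph{Part (2).} Let $\tau$ be a model of $\phi$ extending
$\sigma_\alpha$, and choose a true literal $\ell_{j,t_j}$ in each clause. Let
$\beta$ agree with $\alpha$ on the choice features, and let its work features
of value $1$ be exactly $Q$, $R$, $S$, all $D_j$, all $P_{j,t_j}$, and all
$L_\ell$ with $\ell$ true under $\tau$. We lead from $\alpha$ to $\beta$ in
each of the three nets.

In $N_1$, raise $R,D_1,\dots,D_k,S,Q$. Then raise $L_\ell$ for each true
$\ell$, whose rule evaluates to $1$, and finally all $P_{j,t_j}$.

In $N_4$, raise $Q'$, and then all work features other than $Q$ that have value
$1$ in $\beta$. Then raise $Q$ and lower $Q'$.

In $N_2$, raise $S'$, $R$, $Q$, and $L_v$ for every variable $v$. For each
false $v$, raise $E_v$ and $L_{\neg v}$. Raise $S$ and lower $S'$. For each
false $v$, lower $L_v$ and then $E_v$. Finally, the values of
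$(P_{j,1},P_{j,2},P_{j,3},D_j)$ admit the improving sequence
\[
0000\to0010\to\mathbf{0011}\to0111\to\mathbf{0101}\to1101\to\mathbf{1001}.
\]
We stop at the first, second, or third bold entry if $t_j$ is $3$, $2$, or $1$,
respectively.

\medskip\noindent\emph{Part (3).} Let $\alpha$ be idle, with
$\alpha[A_x]=\alpha[B_x]$ for all $x$. Suppose that two of $N_1,N_2,N_3$ prefer
$\beta$ to $\alpha$. We show that $\phi(\sigma_\alpha,Y)$ is satisfiable.

\property{1}{The two nets are $N_1$ and $N_2$, and their sequences from
$\alpha$ to $\beta$ flip no choice feature.}
The features $A_x,B_x$ have no parents outside this pair, so every improving
sequence restricts to one of the net on the pair. The values reachable in that
net are as follows.
\[
\begin{array}{c|ccc}
\text{start} & N_1 & N_2 & N_3\\\hline
00 & \{00\} & \{00,10,11\} & \{00,01\}\\
11 & \{11,10,00\} & \{11\} & \{11,01\}
\end{array}
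\]
Any two sets in a row share only the starting value. Hence $\beta$ agrees with
$\alpha$ on the pair, and by Fact~\ref{fact:cp} the pair is never flipped. So
some work feature has value $1$ in $\beta$, which rules out $N_3$.

\property{2}{In $\beta$, the features $Q'$, $S'$, and $E_v$ have value $0$, and
so has $L_\ell$ for each literal $\ell$ over $X$ that is false under
$\sigma_\alpha$. Moreover,
\[
\beta[P_{j,t}]\le\beta[L_{\ell_{j,t}}],\qquad
\beta[S]\le\beta[D_k]\le\dots\le\beta[D_1]\le\beta[R],\qquad
\beta[Q]\le\beta[R].
\]}
Consider the sequence in $N_1$. As the choice features do not move, each work
feature has a constant preferred value or copies another work feature. All of
them start at $0$. By induction along the forest, none is ever lowered, and one
that copies its parent never exceeds that parent. One with the preferred value
$0$ stays at $0$. This gives all the claims.

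\property{3}{$\beta[D_j]=1$ for all $j$.}
We apply Lemma~\ref{lem:forest} to $N_2$. In the tree with root $S$, exactly
$S$ and $S'$ are flippable in $\alpha$. So $h_F(\beta)\le2$ for every feature
$F$ of this tree. Suppose that $\beta[S]=0$. Since $\beta[S']=0$, both $S$ and
$S'$ are flippable in $\beta$, so no feature below $S'$ is. These features copy
their parents, and thus they all have value $0$. They include $R$ and every
$L_\ell$. By Property~2, $\beta$ is then idle, a contradiction. Hence
$\beta[S]=1$, and Property~2 gives the claim.

\medskip
Let $\Lambda=\{\ell\mid\beta[L_\ell]=1\}$. If $\Lambda$ contained both $v$ and
$\neg v$, then $S',L_v,E_v,L_{\neg v}$ would have the values $0,1,0,1$ in
$\beta$. The last three would be flippable in $N_2$, which contradicts
$h_{L_{\neg v}}(\beta)\le2$. By Property~2, $\Lambda$ is also consistent with
$\sigma_\alpha$.

Finally, on the path $P_{j,1},P_{j,2},P_{j,3},D_j$ of $N_2$, three features are
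flippable in $\alpha$, and all four are flippable under the values $0001$. By
Lemma~\ref{lem:forest} and Property~3, some $P_{j,t}$ has value $1$ in $\beta$.
Then $\ell_{j,t}\in\Lambda$ by Property~2. So $\Lambda$ meets every clause, and
$\phi(\sigma_\alpha,Y)$ is satisfiable.
\end{proof}

\subsection{Proofs for Section~\ref{sec:majority}}\label{app:majority}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Each family contains a net with key $U$ and a net with key $G$, so it is
anchored by Lemma~\ref{lem:key}. The net $\NI$ covers exactly the outcomes with
$G=0$. By Lemma~\ref{lem:sat}, $\NF(\phi)$ covers all outcomes with $G=1$ if
and only if $\phi$ is satisfiable. This proves part (1).

Call an outcome \emph{clean} if all circuit features and all variable features
over $Y$ have value $0$, and no $x\in X$ has $V_x=V_{\neg x}=1$. The literals
shown by a clean outcome $\beta$ form a partial assignment $\rho_\beta$ to $X$.

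\property{1}{The net $\NKU(\phi)$ covers $\beta$ if and only if $\beta[U]=0$ or
$\beta$ is not clean. The net $\NKG(\phi)$ covers $\beta$ if and only if
$\beta[G]=0$ or $\beta$ is not clean.}
By Lemma~\ref{lem:key}, it suffices to show that, in these nets, an outcome
with $Z=1$ is reachable from $\beta$ exactly when $\beta$ is not clean. In a
clean outcome, no circuit feature is flippable, and variable features can only
be lowered. So the outcome stays clean. In any other outcome, some circuit
feature has value $1$ or some $L_\ell$ can be raised. All gates of these nets
are disjunctions, and every circuit feature has a path to $Z$. So the value $1$
can be passed on to $Z$.

\property{2}{The net $\NFg(\phi)$ covers every outcome with $U=0$. It covers a
clean outcome $\beta$ with $G=U=1$ if and only if $\rho_\beta$ extends to a
model of $\phi$.}
The first claim is in Lemma~\ref{lem:key}. By the same lemma, $\beta$ is
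covered if and only if an outcome with $G=Z=1$ is reachable from it. Let $\tau$
be a model extending $\rho_\beta$. If $\rho_\beta$ does not assign a variable,
then both of its variable features have value $0$, and we raise the one whose
literal is true under $\tau$. Sweeping the circuit features then raises $Z$.
Conversely, $G$ cannot be raised, so it has value $1$ throughout any sequence
that ends with $G=Z=1$. In that sequence, variable features are only raised.
Lemma~\ref{lem:eval} gives a model extending $\rho_\beta$.

\medskip
By the two properties, the families of parts (2) and (3) leave the same
outcomes uncovered. These are the clean outcomes $\beta$ with $G=U=1$ for which
$\rho_\beta$ extends to no model. Every partial assignment to $X$ is
$\rho_\beta$ for some clean $\beta$ with $G=U=1$. All partial assignments to
$X$ extend to models if and only if $\forall X\exists Y\,\phi$ is valid.
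\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
A \emph{colouring} $c$ gives a value in $\{0,1\}$ to each of the $\nu+1$
vertices. An edge or a step is \emph{cut} if its ends have different values.
Let $e_t(c)$ be the number of cut positive steps minus the number of cut
negative steps among the first $t$ steps of the walk.

\property{1}{If $\Gamma$ has a cut with at least $\kappa$ edges, then
$e_T(c)<0$ for some $c$ with $c(o)=0$. Otherwise, $e_t(c)\ge0$ for all $c$ and
$t$.}
The number $e_T(c)/2$ is the number of cut edges of $\Gamma^+$ minus that of
$\Gamma^-$. Suppose that $c(z)=c(o)$, and that $s$ vertices have the other
value. Then $2\nu s$ edges of $\Gamma^+$ and at most $\nu s$ edges of
$\Gamma^-$ are cut, so $e_T(c)\ge0$. Suppose that $c(z)\ne c(o)$, and that $q$
edges of $\Gamma$ are cut. Then exactly $\nu(\nu-1)$ edges of $\Gamma^+$ are
cut, so $e_T(c)/2=\kappa-1-q$. This is negative if and only if $q\ge\kappa$.
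Exchanging the two values changes nothing, so we may take $c(o)=0$. Finally,
the positive steps come first, and therefore $e_t(c)\ge\min\{0,e_T(c)\}$.

\medskip
Given an outcome $\beta$, define the \emph{balance} of a nonempty prefix of
$\pi_i$ as the value of its first feature, plus the number of its cut copying
edges, minus the number of its cut negating edges. A copying feature is
flippable exactly when the edge into it is cut, and a negating feature exactly
when that edge is not cut. So the prefix ending in $F$ has balance
$h_F(\beta)-h_F(\zero)$. A feature $F$ outside $\pi_i$ has $h_F(\zero)=0$. By
Lemma~\ref{lem:forest}, $\mathsf P_i$ covers $\beta$ if and only if no prefix
of $\pi_i$ has negative balance.

\property{2}{The family is anchored.}
If $\mathsf P_i$ prefers $\beta$ to $\zero$, then no prefix of $\pi_i$ has
positive balance. So $\beta$ is $0$ on all features before the first negating
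edge, and these include all $i$-blocks. Every feature lies in a $1$-block or a
$2$-block. Hence an outcome preferred to $\zero$ by both nets would equal
$\zero$, which is impossible.

\property{3}{If $\Gamma$ has a cut with at least $\kappa$ edges, then some
outcome is not covered.}
Take $c$ from Property~1, and give the value $c(v)$ to the grid and to all
ports of each vertex $v$. Then both $\pi_1$ and $\pi_2$ have balance
$e_T(c)<0$.

\property{4}{If some outcome $\beta$ is not covered, then $\Gamma$ has a cut
with at least $\kappa$ edges.}
For $i=1,2$, let $\pi_i'$ be the shortest prefix of $\pi_i$ with negative
balance, and let $a_i<0$ be this balance. The prefix ends with a negating edge.
So it contains all $i$-blocks, and it arises from an initial part
$w_0,\dots,w_{t_i}$ of the walk. It has at most $T$ negating edges, and hence
fewer than $T$ cut copying edges. Therefore, in the grid of each vertex $v$,
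the outcome $\beta$ is constant on some row and on some column. These two meet,
so they have the same value, which we call $c(v)$. It follows that \emph{every}
row and \emph{every} column of this grid contains a feature of value $c(v)$.

Call a grid feature or port of $v$ \emph{wrong} if its value is not $c(v)$. Let
$b_i$ be the total number of wrong ports of type $i$. We correct the wrong
features of $\pi_1'$ and follow the balance.

First correct the $1$-blocks, one at a time. In a block, mark a feature that is
not wrong in each row. Exactly one port lies between two consecutive marks. If
it is wrong, then at least two edges between these marks are cut. If the first
or the last feature of the block is wrong, then a further edge is cut between
it and the nearest mark. So a block with $b$ wrong ports and $\epsilon$ wrong
ends has at least $2b+\epsilon$ cut edges, all of them copying. After the
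correction it has none, while the other terms of the balance grow by at most
$\epsilon$ in total. The $1$-blocks contain all ports of type $2$. Hence
correcting them lowers the balance by at least $2b_2$.

The remaining features of $\pi_1'$ are ports of type $1$. Correcting one of
them affects at most two edges, so these corrections raise the balance by at
most $2b_1$. In the end, the balance is $c(o)+e_{t_1}(c)$. This argument, and
the same one for $\pi_2'$ and the original outcome $\beta$, give
\[
e_{t_1}(c)\le a_1-2b_2+2b_1\qquad\text{and}\qquad
e_{t_2}(c)\le a_2-2b_1+2b_2 .
\]
Adding them yields $e_{t_1}(c)+e_{t_2}(c)\le a_1+a_2<0$. By Property~1,
$\Gamma$ has a cut with at least $\kappa$ edges.

\medskip
Properties 2, 3, and 4 prove the lemma.
\end{proof}

\end{document}
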